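\documentclass[11pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\langle #1\rangle}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}
\title{Convergence of Physics-informed Neural Networks for Degenerate Bellman Equations, via an Evans--Krylov Theorem along Arbitrary Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PINNs and Evans--Krylov Estimates along Arbitrary Vector Fields}
\institute{}
\maketitle

\begin{abstract}
We study Physics-informed Neural Networks (PINNs) for Bellman equations with Lipschitz coefficients in which the control acts along a fixed family of smooth vector fields. The equation is uniformly elliptic along these fields and may degenerate in every other direction. No rank or bracket condition is imposed. For a positive discount, H\"older boundary data and a smooth boundary of Fichera type, we prove that near-minimizers of the H\"older regularized loss, with a small H\"older exponent and networks of polynomial width, converge almost surely to the viscosity solution at an algebraic rate. Their derivatives along the fields converge in the interior. Nothing is assumed about the regularity of the solution or about the existence of networks with small residual. The main tool is an Evans--Krylov estimate whose constant does not depend on how the fields degenerate. It also shows that every H\"older continuous viscosity solution is classical along the fields, which is false for merely continuous solutions.
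\end{abstract}

\section{Introduction}

Many models in optimal control, finance and mechanics lead to second-order PDEs whose diffusion acts in only some directions of the state space. Mesh-based solvers for such problems are delicate to design, and their cost grows quickly with the dimension. PINNs \cite{Lagaris,Raissi,DGM} are a mesh-free alternative. To solve $\F[u]=0$ in a domain $U$ with $u=g$ on $\partial U$, one minimizes, over a class of networks $h$, the mean squares of $\F[h]$ and $h-g$ at sample points.

Shin, Darbon and Karniadakis \cite{Shin} added H\"older seminorms to this loss and obtained convergence for linear uniformly elliptic and parabolic equations from Schauder theory. Arakelyan and Barkhudaryan \cite{AB} took up fully nonlinear degenerate elliptic equations with a comparison principle. Their convergence theorem has two further hypotheses. There must be networks that fit the equation at all sample points with uniformly H\"older residuals, and the minimizers must obey a uniform H\"older bound. Other recent results require a classical solution \cite{Nakano}, or replace the residual by that of a monotone scheme \cite{BET}. Failures of residual training for Hamilton--Jacobi--Isaacs equations are reported in \cite{Jimenez}.

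The first hypothesis of \cite{AB} forces the solution to be a limit of smooth functions whose residuals tend to zero uniformly. Comparison alone does not give this. The equation $|Du|-u+|x|-1=0$ has the viscosity solution $|x|$. Any $C^1$ function close to $|x|$ in the unit ball has an interior minimum, where its residual is close to $-1$. The question left open is therefore which degenerate nonlinear equations PINNs do solve.

We give a positive answer for the operators
\begin{equation}\label{op}
\F[u]=\sup_{a\in\mathcal A}\{L^au-c^au+f^a\},\qquad
L^a=X_0+\sum_{i,j=1}^qA^a_{ij}X_iX_j+\sum_{i=1}^qb^a_iX_i .
\end{equation}
Here $X_0,\dots,X_q$ are \emph{arbitrary} smooth vector fields, the matrices $A^a$ are uniformly positive, and the coefficients are Lipschitz. The fields may vanish, change rank, or degenerate to infinite order. Solutions need not be differentiable: $|x_2|$ solves $u_{x_1x_1}-u+|x_2|=0$. We prove the following.
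\begin{itemize}
\item[$\bullet$] An a priori $C^{2,\alpha}$ estimate along the fields, in terms of any Euclidean H\"older norm of the solution. Its constant sees the fields only through upper bounds for their derivatives (Theorem~\ref{thm:EK}).
\item[$\bullet$] H\"older continuous viscosity solutions are classical along the fields (Theorem~\ref{thm:reg}). Continuity is not enough (Example~\ref{ex}).
\item[$\bullet$] For a positive discount, H\"older boundary data and a smooth boundary of Fichera type, networks of polynomial width make the residual small in a H\"older norm (Theorem~\ref{thm:cons}). Near-minimizers of the loss of \cite{Shin,AB}, with a small H\"older exponent, then converge at an algebraic rate, with neither of the two extra hypotheses (Theorem~\ref{thm:main}).
\end{itemize}
The first statement leads to the third because it is uniform in the fields. It applies to the enlarged family $X_0,\dots,X_q,\eps\partial_1,\dots,\eps\partial_d$, and shows that the vanishing viscosity term $\eps^2\Delta u^\eps$ tends to zero uniformly.

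For $X_0=0$, $q=d$ and $X_i=\partial_i$, our estimate is the classical one of Evans and Krylov \cite{Evans,Krylov82,CC,Safonov}. Convexity cannot be dropped even there \cite{NV}. For general degenerate Bellman equations, Krylov's methods give bounds on second derivatives for smoother data \cite{Krylov89,Zhou}, and smooth approximations whose residual is controlled from one side \cite{Krylov00}. Linear and semilinear estimates along vector fields are known under bracket or finite generation conditions \cite{RS,Faini,CD}. Estimates in some coordinate directions only are studied in \cite{DK}, and \cite{DW} shows that they can fail for kinetic equations. The Krylov--Safonov theory, on which the usual proof of the Evans--Krylov theorem rests, was recently extended to kinetic equations \cite{HZ,Loher}. We know of no earlier Evans--Krylov theorem for arbitrary fields, and we use no degenerate Harnack inequality.

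Several ideas are borrowed. We argue by blow-up, as in \cite{Simon,Serra}. The blow-up takes place on a group of words, a variant of the Rothschild--Stein lifting \cite{RS} based on Chen's expansion \cite{Chen}. Euclidean H\"older continuity makes the limit descend to a nilpotent group, and this replaces the bracket condition. On that group we use central increments in the manner of \cite{ChoquetDeny,Margulis}, together with Bony's propagation of minima \cite{Bony}.

\section{Setting of the Problem and Notations}

Let $U\subset\R^d$ be a bounded domain and $\Gamma=\partial U$. With $\F$ as in \eqref{op}, we consider
\begin{equation}\label{PDE}
\F[u]=0\ \text{ in }U,\qquad u=g\ \text{ on }\Gamma .
\end{equation}

\begin{assumption}\label{as:op}
The fields $X_0,\dots,X_q$, $q\ge1$, are smooth on $\R^d$ and bounded together with each of their derivatives. The matrices $A^a(x)$ are symmetric and $\Lambda^{-1}I\le A^a\le\Lambda I$. The functions $A^a,b^a,c^a,f^a$ are bounded and Lipschitz, uniformly in $a$.
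\end{assumption}

Given points $x_r^1,\dots,x_r^m\in U$ and $x_b^1,\dots,x_b^{m_b}\in\Gamma$, fixed weights $\lambda_r,\lambda_b>0$ and an exponent $\gamma$, the H\"older regularized loss of \cite{Shin,AB} is
\begin{equation}\label{loss}
\begin{split}
\Loss_m(h)={}&\frac{\lambda_r}{m}\sum_{i=1}^{m}|\F[h](x_r^i)|^2+\frac{\lambda_b}{m_b}\sum_{i=1}^{m_b}|(h-g)(x_b^i)|^2\\
&+\lambda^R_{r,m}\big[\F[h]\big]_{\gamma;U}^2+\lambda^R_{b,m}[h]_{\gamma;\Gamma}^2 .
\end{split}
\end{equation}
Here $[\,\cdot\,]_{\gamma;E}$ is the Euclidean H\"older seminorm on $E$. We omit $E$ when it is $\R^d$.

\subsection{Degenerate Elliptic Equations and Viscosity Solutions}

A continuous function $u$ is a \emph{viscosity subsolution} of $\F[u]=R$ if $\F[\varphi](x)\ge R(x)$ whenever $\varphi\in C^2$ touches $u$ from above at $x$. Supersolutions satisfy the opposite inequality for functions touching from below, and solutions satisfy both. These properties pass to locally uniform limits \cite{CIL}. Our sign is opposite to that of \cite{AB}, which does not affect the loss.

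Suppose $c^a\ge c_0>0$. If $u\in C(\overline U)$ solves $\F[u]=R$ and $h\in C^2(\overline U)$, then
\begin{equation}\label{stab}
\|h-u\|_{C^0(\overline U)}\le\|h-u\|_{C^0(\Gamma)}+c_0^{-1}\|\F[h]-R\|_{C^0(\overline U)} .
\end{equation}
Indeed, at an interior point where $u-h$ has a positive maximum $\mu$, we have $R\le\F[h+\mu]\le\F[h]-c_0\mu$. Negative minima are treated in the same way. For periodic data, \eqref{stab} holds on $\R^d$ without the boundary term.

\subsection{Function Spaces and Regular Boundary}

The spaces $C^{0,\beta}$ and $C^{2,\alpha}$ are the Euclidean ones, and their norms include the supremum norm. We assign the weights $\omega_0=2$ and $\omega_1=\dots=\omega_q=1$. We read $X_ju(x)$ as the derivative of $s\mapsto u(e^{sX_j}x)$ at $s=0$, and put
\[
Xu=(X_iu)_{1\le i\le q},\qquad X^2u=(X_iX_ju)_{1\le i,j\le q},\qquad \D u=(X_0u,X^2u).
\]
A continuous $u$ is of class $C^2_X$ if $Xu$ and $\D u$ exist and are continuous. For $0<\alpha\le1/2$, taking maxima over the components of vectors, let
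\begin{align*}
\sn{u}_\alpha&=\max_{0\le j\le q}\ \sup_{x,\,s\ne0}\frac{|u(e^{sX_j}x)-u(x)|}{|s|^{\alpha/\omega_j}},\qquad |u|_\alpha=\|u\|_\infty+\sn u_\alpha,\\
\sn{u}_{2+\alpha}&=\max\Big\{\sn{\D u}_\alpha,\ \sup_{x,\,s\neq0}\frac{|Xu(e^{sX_0}x)-Xu(x)|}{|s|^{(1+\alpha)/2}}\Big\},\\
|u|_{2+\alpha}&=\|u\|_\infty+\|Xu\|_\infty+\|\D u\|_\infty+\sn u_{2+\alpha}.
\end{align*}
Clearly $|u|_\alpha\le C\|u\|_{C^{0,\alpha}}$ and $|u|_{2+\alpha}\le C\|u\|_{C^{2,\alpha}}$.

The next assumption is used only in Section~\ref{sec:pinn}.

\begin{assumption}\label{as:bd}
We have $c^a\ge c_0>0$, and $g\in C^{0,\beta_g}(\Gamma)$ for some $\beta_g\in(0,1]$. There is $\psi\in C^\infty(\R^d)$ with $U=\{\psi>0\}$, $\Gamma=\{\psi=0\}$ and $D\psi\ne0$ on $\Gamma$. At each point of $\Gamma$, either $X\psi\ne0$ or $\sup_aL^a\psi<0$.
\end{assumption}

The last requirement is Fichera's condition for prescribing data on all of $\Gamma$, see \cite{OR}. It allows characteristic points. For example, it holds for every sufficiently small ball around a point where one of $X_1,\dots,X_q$ is nonzero.

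\subsection{Neural Networks}

Let $\mathcal N_n$ be the set of networks $\sum_{i\le n}a_i\tanh(w_i\cdot x+b_i)$ of width at most $n$. The following construction is essentially that of Mhaskar \cite{Mhaskar}.

\begin{lemma}\label{lem:nn}
Let $0<\nu<1$, let $H\in C^{2,\nu}(\R^d)$ be periodic, and let $Q$ be a cube. For each integer $N\ge1$ there is a network $h$ of width at most $CN^d$ with
\[
N^{\nu}\|h-H\|_{C^2(Q)}+\|h\|_{C^{2,\nu}(Q)}\le C\|H\|_{C^{2,\nu}} .
\]
The constant depends only on $d$, $\nu$, $Q$ and the period.
\end{lemma}

\begin{proof}
The convolution $T$ of $H$ with the product Fej\'er kernel of order $N$ satisfies this bound. For a large fixed integer $C'$, the Taylor polynomial of $T$ of degree $C'N$ differs from $T$ in $C^3(Q)$ by at most $C2^{-N}\|H\|_\infty$. Choose $b$ at which no derivative of $\tanh$ vanishes. Each monomial $x^{\mathbf k}$ is a multiple of $\partial_w^{\mathbf k}\tanh(w\cdot x+b)|_{w=0}$. Replace these derivatives by difference quotients on the grid $t\{0,\dots,C'N\}^d$. As $t\to0$, the resulting networks, of width $(C'N+1)^d$, converge to the polynomial in $C^3(Q)$.\qed
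\end{proof}

\section{Regularity along Vector Fields}

\subsection{Words and Taylor Expansions}

Let $\W$ be the free product of $q+1$ copies of $\R$, with identity $e$. Its elements are words in letters $e_j^s$, where $0\le j\le q$ and $s\in\R$. It has dilations $\delta_re_j^s=e_j^{r^{\omega_j}s}$, and it acts on $\R^d$ from the right by $x\cdot e_j^s=e^{sX_j}x$. For $v:\W\to\R$, put
\[
Y_jv(w)=\frac{d}{ds}v(we_j^s)\Big|_{s=0},
\]
and define $Yv$, $Y^2v$, $\D v$ and $\sn v_{2+\alpha}$ as above. For $I=(j_1,\dots,j_l)$, write $|I|=\sum_i\omega_{j_i}$ and $Y_I=Y_{j_1}\cdots Y_{j_l}$, and similarly $X_I$. If $v(w)=u(x\cdot\delta_rw)$, then exactly
\[
Y_Iv(w)=r^{|I|}(X_Iu)(x\cdot\delta_rw),\qquad \sn v_{2+\alpha}\le r^{2+\alpha}\sn u_{2+\alpha}.
\]

For $k\ge2$, take the free associative algebra on $y_0,\dots,y_q$ modulo the monomials $y_I$ with $|I|>k$. Let $\pi_k$ be the multiplicative map on $\W$ with $\pi_k(e_j^s)=\exp(sy_j)$, and let $\pi^I(w)$ be the coefficient of $y_I$ in $\pi_k(w)$. The Taylor polynomial of order $k$ of $r\mapsto\varphi(x\cdot\delta_rw)$ is $\sum_{|I|\le k}r^{|I|}\pi^I(w)X_I\varphi(x)$. Applying this to the coordinate functions gives
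\begin{equation}\label{chen}
\pi_k(w)=\pi_k(w')\quad\Longrightarrow\quad|x\cdot\delta_rw-x\cdot\delta_rw'|\le C_{w,w'}\,r^{k+1}\quad(r\le1).
\end{equation}
The constant depends on the fields only through a bound for their $C^{k+1}$ norms.

Let $\cP$ be the span of the $\pi^I$ with $|I|\le2$, constants included. It is invariant under left translations and dilations. Adding an element of $\cP$ changes $\D v$ by a constant and does not change $\sn v_{2+\alpha}$. Since $Y_I\pi^J(e)=\delta_{IJ}$, the Taylor polynomial of $v$ at $e$ is $Tv=\sum_{|I|\le2}Y_Iv(e)\pi^I$.

\begin{lemma}\label{lem:taylor}
If $w$ is a product of $N$ letters $e_j^s$ with $|s|\le r^{\omega_j}$, then
\begin{equation}\label{taylor}
|Y_I(v-Tv)(w)|\le C_N\sn v_{2+\alpha}\,r^{2+\alpha-|I|}\qquad(|I|\le2).
\end{equation}
For $u\in C^2_X(\R^d)$, $1\le|I|\le2$ and $\theta,\beta\in(0,1]$, we have
\begin{align}
\|X_Iu\|_\infty&\le C\big(\theta^{2+\alpha-|I|}\sn u_{2+\alpha}+\theta^{-|I|}\|u\|_\infty\big),\label{I1}\\
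|u|_\alpha+|Xu|_\alpha&\le\theta|u|_{2+\alpha}+C\theta^{-4}\|u\|_\infty,\label{I2}\\
\|X_Iu\|_{C^{0,\nu}}&\le C\big(|u|_{2+\alpha}+[u]_\beta\big),\qquad\nu=\frac{\alpha\beta}{2+\alpha}.\label{I3}
\end{align}
The constants depend on the fields only through their Lipschitz constants.
\end{lemma}

\begin{proof}
For \eqref{taylor}, add the increments along the letters of $w$, first for $|I|=2$, then for $|I|=1$, and then for $|I|=0$.

The $\pi^I$ are linearly independent. So the coefficients of a polynomial in $\cP$ are fixed linear combinations of its values on a finite set $\mathcal K$ of words. Hence \eqref{taylor} gives
\[
\theta^{|I|}X_Iu(x)=\sum_{w\in\mathcal K}c_{I,w}\,u(x\cdot\delta_\theta w)+O\big(\theta^{2+\alpha}\sn u_{2+\alpha}\big).
\]
This proves \eqref{I1}. The maps $x\mapsto x\cdot\delta_\theta w$ are uniformly Lipschitz. Subtracting the formulas at $x$ and $y$, with $\theta=|x-y|^{\beta/(2+\alpha)}\le1$, proves \eqref{I3}.

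Finally, let $r=|s|^{1/\omega_j}$ and $t\le1$. For $r\le t$, the increments of $u$ and $Xu$ along $e_j^s$ are at most $Cr|u|_{2+\alpha}$. For $r>t$, bound them by supremum norms and use \eqref{I1} with $\theta=t$. Thus the left side of \eqref{I2} is at most $C(t^{1/2}|u|_{2+\alpha}+t^{-2}\|u\|_\infty)$, which suffices.\qed
\end{proof}

Let $\mathcal M^+(M)$ and $\mathcal M^-(M)$ be the supremum and the infimum of $\operatorname{tr}(AM)$ over symmetric $A$ with $\Lambda^{-1}I\le A\le\Lambda I$. Let $\mathcal G$ be the set of convex functions on $q\times q$ matrices such that
\[
\mathcal M^-(M-M')\le G(M)-G(M')\le\mathcal M^+(M-M').
\]
They depend only on the symmetric part of $M$. An \emph{entire solution} is a function $v$ on $\W$ such that $\sn v_{2+\alpha}<\infty$ and
\begin{equation}\label{model}
Y_0v+G(Y^2v)=0\qquad\text{for some }G\in\mathcal G .
\end{equation}
As $G$ may change, this class is preserved by left translations, dilations, multiplication by positive constants, and addition of elements of $\cP$.

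\begin{lemma}\label{lem:comp}
Suppose $\sn{v_n}_{2+\alpha}\le1$, $Tv_n=0$, $G_n\in\mathcal G$, and $Y_0v_n+G_n(Y^2v_n)\to0$ pointwise. Along any free ultrafilter, $Y_Iv_n\to Y_Iv$ pointwise for $|I|\le2$, where $v$ is an entire solution with $\sn v_{2+\alpha}\le1$.
\end{lemma}

\begin{proof}
The sequences $Y_Iv_n(w)$ are bounded by \eqref{taylor}, so the limits exist. On each line $s\mapsto we_j^s$, the functions $Y_Iv_n$ are locally equicontinuous. The convergence is therefore locally uniform there, and derivatives pass to the limit. Evaluation at $e$ gives $G_n(0)\to0$. The $G_n$ are uniformly Lipschitz, so they converge locally uniformly to some $G\in\mathcal G$.\qed
\end{proof}

\subsection{A Liouville Theorem}

By Chow's theorem, $\G_k=\pi_k(\W)$ is the nilpotent Lie group $\exp(V_1\oplus\dots\oplus V_k)$, where $V_l$ is the space of Lie polynomials of weight $l$ in $y_0,\dots,y_q$. The $Y_j$ are left-invariant fields on $\G_k$. We use exponential coordinates $p=(p_1,\dots,p_k)$ and the sets $B_R=\{p:|p_l|\le R^l\text{ for all }l\}$.

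By Baire's theorem, for some $N$ the products of $N$ letters with $|s|\le1$ cover a neighborhood of $e$. After a dilation, \eqref{taylor} shows that every $v$ on $\G_k$ satisfies
\begin{equation}\label{camp}
E(v;p,R):=\min_{P\in\cP}\ \sup_{pB_R}|v-P|\le C_k\sn v_{2+\alpha}R^{2+\alpha},
\end{equation}
and that the Taylor polynomial at $p$ achieves this bound. In particular, if $\sn v_{2+\alpha}<\infty$, then $v$ is continuous and
\[
v\Big(p\exp\sum_{i\ge1}\xi_iy_i\Big)=v(p)+\xi\cdot Yv(p)+\tfrac12\xi^TY^2v(p)\,\xi+o(|\xi|^2).
\]
So the pointwise elliptic inequalities below also hold in the viscosity sense.

\begin{lemma}\label{lem:smp}
There is a set $S\subset\G_k$, containing a left translate of every compact set, with the following property. If $V\ge0$ is continuous on $\G_k$, $V(e)=0$, and
\begin{equation}\label{super}
Y_0V+\mathcal M^-(Y^2V)\le0
\end{equation}
in the viscosity sense, then $V=0$ on $S$.
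\end{lemma}

\begin{proof}
Let $S$ be the semigroup generated by the letters $e_j^s$ with $s\ge0$. The $Y_j$ generate the Lie algebra, so $S$ has nonempty interior \cite{Krener}. It is invariant under dilations, so it contains a left translate of each compact set. It remains to show that $\Sigma=\{V=0\}$ is forward invariant under each $Y_j$.

Call a smooth $\varphi$ \emph{admissible at $p\in\Sigma$} if $\varphi\le0$ on $\Sigma$ and $\varphi(p)=0$. By the Bony--Brezis theorem \cite{Bony,Brezis}, a closed set is forward invariant under a smooth field $Z$ if $Z\varphi(p)\le0$ for all such pairs $(\varphi,p)$.

For an admissible $\varphi$, the minimum points of $nV-\varphi+|\cdot-p|^4$ on a closed ball around $p$ tend to $p$ as $n\to\infty$. Since $nV$ satisfies \eqref{super}, we obtain
\begin{equation}\label{adm}
Y_0\varphi(p)+\mathcal M^-(Y^2\varphi(p))\le0 .
\end{equation}
Apply this to $\exp(B\varphi)-1$ and let $B\to\infty$. We find $Y\varphi(p)=0$. Hence $\Sigma\mathbb H=\Sigma$, where $\mathbb H$ is the subgroup generated by the letters $e_i^s$ with $i\ge1$.

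Setting $y_0=0$ defines a homomorphism $\varrho:\G_k\to\mathbb H$ that fixes $\mathbb H$. The field $Y_0$ is tangent to the fibers of $\varrho$, and each fiber meets each coset $p\mathbb H$ exactly once. Let $\varphi$ be a function on one fiber, admissible at $p$ for the part of $\Sigma$ in that fiber. Extend it smoothly to be constant on the cosets. The extension is admissible for $\Sigma$ and has $Y\varphi\equiv0$. So \eqref{adm} gives $Y_0\varphi(p)\le0$, and the Bony--Brezis theorem applies in each fiber.\qed
\end{proof}

\begin{theorem}\label{thm:liou}
There is $\alpha_*=\alpha_*(q,\Lambda)\in(0,1/2]$ with the following property. If $0<\alpha\le\alpha_*$, every entire solution that factors through $\pi_k$ for some $k\ge2$ belongs to $\cP$.
\end{theorem}

\begin{proof}
\emph{Step 1: central increments.} Let $v$ be an entire solution on $\G_k$, with any $\alpha\le1/2$. For a central element $\eta\in\exp V_k$, put
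\[
\Delta_\eta v(p)=\begin{cases}v(p\eta)-v(p),&k\ge3,\\ v(p\eta)+v(p\eta^{-1})-2v(p),&k=2.\end{cases}
\]
This operator annihilates $\cP$. By \eqref{camp},
\begin{equation}\label{growth}
|\Delta_{\eta^n}v|\le C_\eta\sn v_{2+\alpha}\,n^{(2+\alpha)/k}\qquad(n\ge1).
\end{equation}
The translates $v(\cdot\,\eta^{\pm1})$ solve \eqref{model} with the same $G$. Therefore $\Delta_\eta v$ satisfies \eqref{super}. For $k=2$ this uses the convexity of $G$.

We claim that $\Delta_\eta v\ge0$. Otherwise its infimum is a finite number $-\mu<0$. Translate $v$ along a minimizing sequence, subtract Taylor polynomials, and apply Lemma~\ref{lem:comp}. This gives an entire solution $\bar v$ on $\G_k$ with $\Delta_\eta\bar v\ge-\mu$ and equality at $e$. By Lemma~\ref{lem:smp}, $\Delta_\eta\bar v=-\mu$ on $S$. Given $n$, choose $p$ with $p\eta^l\in S$ for all $|l|\le n$. Then $\Delta_{\eta^n}\bar v(p)$ equals $-\mu n$ if $k\ge3$, and $-\mu n^2$ if $k=2$. Both contradict \eqref{growth} for large $n$.

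For $k\ge3$, the claim for $\eta$ and $\eta^{-1}$ shows that $v$ factors through $\G_{k-1}$. So we may assume $k=2$. Write $p=(\xi,z)\in V_1\oplus V_2$, so that central translations are additions in $z$. The claim now says that \emph{$v$ is convex in $z$}. The space $\cP$ consists of the sums of a quadratic polynomial in $\xi$ and a linear function of $z$.

\emph{Step 2: the limit $\alpha\to0$.} We shall use the following fact twice.

\smallskip\noindent
$(*)$ \emph{If continuous functions $v_n$ on $\G_2$ satisfy $E(v_n;p,R)\le R^2+R^3$ for all $p,R$, then a subsequence converges locally uniformly after subtraction of elements of $\cP$.}
\smallskip

Indeed, the best approximations on $pB_{2^j}$ and $pB_{2^{j+1}}$ differ by at most $C(4^j+8^j)$ on the smaller set. Subtract the best approximation on $B_1$. Summing over $j\ge0$ at $p=e$ gives locally uniform bounds. Summing over $j<0$ then gives $\operatorname{osc}_{pB_r}v_n\le Cr$ for $r\le1$, locally uniformly in $p$.

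If the theorem fails, there are entire solutions $v_n\notin\cP$ on $\G_2$ with exponents $\alpha_n\to0$. The supremum of $R^{-2-\alpha_n}E(v_n;p,R)$ is positive, and it is finite by \eqref{camp}. After a translation, a dilation and a multiplication, we have
\[
E(v_n;p,R)\le R^{2+\alpha_n}\ \text{ for all }p,R,\qquad E(v_n;e,1)\ge\tfrac12 .
\]
By $(*)$, we may assume $v_n\to v$ locally uniformly. Then
\begin{equation}\label{zyg}
E(v;p,R)\le R^2\ \text{ for all }p,R,\qquad v\notin\cP .
\end{equation}
Touching $v_n$ from both sides by fixed paraboloids shows that $G_n(0)$ is bounded. Hence $v$ is a viscosity solution of \eqref{model}. It is convex in $z$. For each $\eta\in V_2$, both functions $\pm\big(v(\xi,z+\eta)-v(\xi,z)\big)$ satisfy \eqref{super}, because this holds for $v_n$.

\emph{Step 3: $v$ is affine in $z$.} By \eqref{zyg},
\[
v(\xi,z+\eta)+v(\xi,z-\eta)-2v(\xi,z)\le4|\eta|.
\]
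So the recession function of the convex function $v(\xi,\cdot)$,
\[
\rho_\xi(\eta)=\lim_{t\to\infty}\frac{v(\xi,z+t\eta)-v(\xi,z)}{t}=\sup_{t>0}\frac{v(\xi,z+t\eta)-v(\xi,z)}{t},
\]
is finite. It does not depend on $z$. Put
\[
v_R=R^{-2}v\circ\delta_R,\qquad V_R^\eta(\xi,z)=v_R(\xi,z+\eta)-v_R(\xi,z).
\]
The $v_R$ also satisfy the bound in \eqref{zyg}, so $(*)$ applies along a sequence $R\to\infty$. Subtracting an element of $\cP$ changes $V_R^\eta$ by a constant, and $V_R^\eta(0,0)\to\rho_0(\eta)$. Thus, for every $\eta$, the functions $V_R^\eta$ converge locally uniformly to some $V^\eta$.

Since $V_R^\eta(\xi/R,0)\to\rho_\xi(\eta)$, we get $\rho_\xi(\eta)=V^\eta(e)$ for every $\xi$. Call this number $\rho(\eta)$. Then $\rho(\eta)-V^\eta$ is nonnegative, vanishes at $e$, and satisfies \eqref{super}. By Lemma~\ref{lem:smp}, $V^\eta=\rho(\eta)$ on $S$.

Choose $(\xi,z)$ and $(\xi,z+\eta)$ in $S$. The identity $V^{-\eta}(\xi,z+\eta)=-V^\eta(\xi,z)$ gives $\rho(-\eta)=-\rho(\eta)$. Consequently the inequality $v(\xi,z+\eta)-v(\xi,z)\le\rho(\eta)$ is an equality everywhere. Hence $v=\phi(\xi)+\rho(z)$ with $\rho$ linear.

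\emph{Step 4: conclusion.} The function $\phi$ is a viscosity solution of a convex uniformly elliptic equation $\widetilde G(D^2\phi)=0$ in $\R^q$. By \eqref{zyg}, there are quadratic polynomials $P_R$ such that $\phi_R(\xi)=R^{-2}(\phi-P_R)(R\xi)$ is bounded by $1$ in the unit ball. It solves $G_R(D^2\phi_R)=0$ for some $G_R\in\mathcal G$, and $|G_R(0)|\le C$ as in Step~2. The Evans--Krylov theorem \cite[Theorem 6.6]{CC} bounds $\phi_R$ in $C^{2,\bar\alpha}$ on the half ball, for some $\bar\alpha(q,\Lambda)>0$. Hence
\[
[D^2\phi]_{\bar\alpha;\{|\xi|\le R/2\}}\le CR^{-\bar\alpha}.
\]
Letting $R\to\infty$, we see that $\phi$ is quadratic. So $v\in\cP$, contrary to \eqref{zyg}.\qed
\end{proof}

\subsection{The Evans--Krylov Estimate}

\begin{theorem}\label{thm:EK}
Let $0<\alpha\le\alpha_*(q,\Lambda)$, $0<\beta\le1$ and $k=\lceil3/\beta\rceil$. Let the fields and the matrices $A^a$ be as in Assumption~\ref{as:op}, with $\|X_j\|_{C^{k+1}}\le K$ and $\sn{A^a}_\alpha\le K$. If $u\in C^{2,\alpha}(\R^d)$ solves
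\[
X_0u+\sup_a\{\operatorname{tr}(A^aX^2u)+F^a\}=0\quad\text{in }\R^d,
\]
then
\[
|u|_{2+\alpha}\le C\Big(\|u\|_{C^{0,\beta}}+\sup_a|F^a|_\alpha\Big),\qquad C=C(q,d,\Lambda,K,\alpha,\beta).
\]
\end{theorem}

\begin{proof}
By \eqref{I1}, it suffices to bound $\sn u_{2+\alpha}$. If this is impossible, there is a sequence of fields, coefficients and solutions with
\[
\sn{u_n}_{2+\alpha}=1,\qquad\|u_n\|_{C^{0,\beta}}+\sup_a|F_n^a|_\alpha\to0 .
\]
We do not mark the dependence of the fields on $n$. By \eqref{I1}, $Xu_n$ and $\D u_n$ tend to zero uniformly. Choose $x_n$ and $s_n=\pm r_n^{\omega_j}$ at which one of the quotients defining $\sn{u_n}_{2+\alpha}$ is at least $1/2$. Then $r_n\to0$. Along a subsequence, the type of quotient, the indices and the sign are fixed.

Define on $\W$
\[
\tilde v_n(w)=r_n^{-2-\alpha}u_n(x_n\cdot\delta_{r_n}w),\qquad v_n=\tilde v_n-T\tilde v_n .
\]
Then $\sn{v_n}_{2+\alpha}\le1$, and the corresponding quotient of $v_n$ between $e$ and $e_j^{\pm1}$ is at least $1/2$. Put
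\begin{gather*}
\Phi_n(x,M)=\sup_a\{\operatorname{tr}(A_n^a(x)M)+F_n^a(x)\},\qquad M_n=X^2u_n(x_n),\\
G_n(M)=r_n^{-\alpha}\big(\Phi_n(x_n,M_n+r_n^\alpha M)-\Phi_n(x_n,M_n)\big).
\end{gather*}
Then $G_n\in\mathcal G$. For fixed $w$, the equations at $x_n$ and at $y=x_n\cdot\delta_{r_n}w$ give
\begin{align*}
|Y_0v_n+G_n(Y^2v_n)|(w)&=r_n^{-\alpha}\big|\Phi_n(x_n,X^2u_n(y))-\Phi_n(y,X^2u_n(y))\big|\\
&\le C_w\Big(K\|\D u_n\|_\infty+\sup_a\sn{F_n^a}_\alpha\Big)\to0 .
\end{align*}
Lemma~\ref{lem:comp} yields an entire solution $v$ with $\sn v_{2+\alpha}\ge1/2$.

If $\pi_k(w)=\pi_k(w')$, every element of $\cP$ takes the same value at $w$ and $w'$. So \eqref{chen} gives
\[
|v_n(w)-v_n(w')|\le C_{w,w'}[u_n]_\beta\,r_n^{(k+1)\beta-2-\alpha}\to0 .
\]
Thus $v$ factors through $\pi_k$. By Theorem~\ref{thm:liou}, $v\in\cP$, and so $\sn v_{2+\alpha}=0$. This is a contradiction.\qed
\end{proof}

\subsection{Vanishing Viscosity and Interior Regularity}

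A superscript $\eps$ indicates norms taken for the enlarged family
\[
X_0,\ X_1,\dots,X_q,\ \eps\partial_1,\dots,\eps\partial_d ,
\]
in which the new fields have weight one.

\begin{theorem}\label{thm:vv}
Let Assumption~\ref{as:op} hold with periodic fields and coefficients, and let $c^a\ge c_0>0$. There are $\alpha_0=\alpha_0(q,d,\Lambda)\in(0,1/2]$ and $\beta_0\in(0,1)$ such that, for $0<\eps\le1$, the equation
\[
\F[u^\eps]+\eps^2\Delta u^\eps=0
\]
has a periodic solution in $C^{2,\alpha_0}$. For $0<\alpha\le\alpha_0$, $0<\beta\le\beta_0$ and $\nu=\alpha\beta/(2+\alpha)$, it satisfies
\[
\|u^\eps\|_{C^{0,\beta}}+|u^\eps|^\eps_{2+\alpha}+\eps^2\|u^\eps\|_{C^{2,\nu}}\le M,\qquad\|\eps^2\Delta u^\eps\|_\infty\le M\eps^\nu,
\]
where
\[
M=C\,\mathsf c^5\,\mathsf f,\qquad\mathsf c=1+\sup_a\|c^a\|_{C^{0,1}},\qquad\mathsf f=\sup_a\big(\|f^a\|_{C^{0,\beta}}+|f^a|^\eps_\alpha\big).
\]
The constants $\beta_0$ and $C$ do not depend on $\eps$ or $f^a$, and depend on $c^a$ only through $c_0$.
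\end{theorem}

\begin{proof}
Write $L^a=\operatorname{tr}(\sigma^a\sigma^{aT}D^2)+\mathsf b^a\cdot D$, where $\sigma^a=(X_1,\dots,X_q)\sqrt{A^a}$. Both $\sigma^a$ and $\mathsf b^a$ are uniformly Lipschitz. Perron's method \cite{CIL} gives a periodic solution $u=u^\eps$ with $\|u\|_\infty\le\mathsf f/c_0$.

Fix $x_0$ and let $Q=\sum_{i\ge1}X_i(x_0)X_i(x_0)^T+\eps^2I$. Near $x_0$, the matrices $\sigma^a\sigma^{aT}+\eps^2I$ lie between $(2\Lambda)^{-1}Q$ and $2\Lambda Q$. After a linear change of variables, the Schauder theory for uniformly elliptic Bellman equations \cite{Safonov,CC} shows that $u\in C^{2,\alpha_1}$. The exponent $\alpha_1>0$ depends only on $d$ and $\Lambda$, although the norm depends on $\eps$. We set
\[
\alpha_0=\min\{\alpha_1,\ \alpha_*(q,\Lambda),\ \alpha_*(q+d,\Lambda)\}.
\]

Let $\Psi=B|x-y|^\beta$, and suppose that $u(x)-u(y)-\Psi$ has a positive maximum at $(x,y)$. Then $x\ne y$. Test its Hessian on the columns of the matrices with blocks $(\sigma^a(x),\sigma^a(y))$ and $(\eps I,\eps I)$. This gives
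\[
(L^a+\eps^2\Delta)u(x)-(L^a+\eps^2\Delta)u(y)\le C_1\beta\Psi,
\]
where $C_1$ depends only on $d$ and the Lipschitz constants of $\sigma^a$ and $\mathsf b^a$. Subtracting the equations at $x$ and $y$, we obtain
\begin{equation}\label{double}
(c_0-C_1\beta)B\le\sup_a\big([c^a]_\beta\|u\|_\infty+[f^a]_\beta\big).
\end{equation}
Choose $\beta_0$ with $C_1\beta_0\le c_0/2$. It follows that $\|u\|_{C^{0,\beta}}\le C\mathsf c\,\mathsf f$.

Now apply Theorem~\ref{thm:EK} to the enlarged family, with the matrices $A^a\oplus I$ and with $F^a=b^a\cdot Xu-c^au+f^a$. Its constant does not depend on $\eps$. By \eqref{I2},
\[
|F^a|^\eps_\alpha\le C\mathsf c\big(\theta|u|^\eps_{2+\alpha}+\theta^{-4}\|u\|_\infty\big)+\mathsf f .
\]
Taking $\theta$ to be a small multiple of $1/\mathsf c$ gives $|u|^\eps_{2+\alpha}\le C\mathsf c^5\mathsf f$. The bound for $\eps^2\|u\|_{C^{2,\nu}}$ follows from \eqref{I3}.

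Finally, a second difference with step $\eps\theta$ in the direction $x_l$ gives
\[
\theta^2|\eps^2\partial_l^2u|\le2[u]_\beta(\eps\theta)^\beta+C\theta^{2+\alpha}|u|^\eps_{2+\alpha}.
\]
The choice $\theta=\eps^{\beta/(2+\alpha)}$ completes the proof.\qed
\end{proof}

Since the fields are allowed to vanish, localization stays within our class of operators. For a smooth cutoff $0\le\chi\le1$, put $X_0'=\chi^2X_0$ and $X_i'=\chi X_i$ for $i\ge1$. Then
\begin{equation}\label{cut}
\chi^2L^a=X_0'+\sum_{i,j}A^a_{ij}X_i'X_j'+\sum_j\Big(\chi b_j^a-\sum_iA^a_{ij}X_i\chi\Big)X_j' .
\end{equation}
So $\chi^2\F$ again satisfies Assumption~\ref{as:op}.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{as:op} hold. Let $u$ be a viscosity solution of $\F[u]=0$ in an open set $\Omega$, and suppose that $u\in C^{0,\beta}_{\rm loc}(\Omega)$ for some $\beta>0$. Then $u\in C^2_X(\Omega)$, the derivatives $Xu$ and $\D u$ are locally H\"older continuous, and the equation holds at every point. The quotients defining $\sn u_{2+\alpha_0}$, with $\alpha_0=\alpha_0(q,d,\Lambda)$, are bounded over all arcs that lie in a fixed compact subset of $\Omega$.
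\end{theorem}

\begin{proof}
Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the compact set. Modify $u$ and the data away from the support of $\chi$, and extend everything periodically. Then $u\in C^{0,\beta}(\R^d)$ solves $\chi^2\F[u]=0$ in $\R^d$. Let $\mu=1+\sup_a\|c^a\|_\infty$. For a periodic Lipschitz function $\phi$, let $J_\eps\phi$ be the solution $v$ of
\[
\chi^2\F[v]-\mu(v-\phi)+\eps^2\Delta v=0
\]
given by Theorem~\ref{thm:vv} and \eqref{cut}, with $c_0=1$. Apply \eqref{stab} to the operator $v\mapsto\chi^2\F[v]-\mu v$. This gives
\[
\|J_\eps\phi-u\|_\infty\le\|\eps^2\Delta J_\eps\phi\|_\infty+\mu\|\phi-u\|_\infty .
\]

We may assume $\beta\le\min(\alpha_0,\beta_0)$. Let $\phi_\eps$ be mollifications of $u$, and let $u^\eps=J_\eps\phi_\eps$. Theorem~\ref{thm:vv} with $\alpha=\beta$ shows that $u^\eps\to u$ uniformly, and that $\|u^\eps\|_{C^{0,\beta}}+|u^\eps|^\eps_{2+\beta}$ is bounded. In particular, $|u^\eps|^\eps_{\alpha_0}$ is bounded. We can therefore apply Theorem~\ref{thm:vv} with $\alpha=\alpha_0$ to $v^\eps=J_\eps u^\eps$. Then $v^\eps\to u$ uniformly, $\eps^2\Delta v^\eps\to0$ uniformly, and $\|v^\eps\|_{C^{0,\beta}}+|v^\eps|^\eps_{2+\alpha_0}$ is bounded.

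By \eqref{I3}, the derivatives $X_I'v^\eps$ with $|I|\le2$ are bounded in a Euclidean H\"older space. A subsequence converges uniformly, and integration along the flows identifies the limits as $X_I'u$. The equation and the bounds pass to the limit, and $X_j'=X_j$ near the compact set.\qed
\end{proof}

\begin{example}\label{ex}
Continuity of $u$ is not sufficient, even for a linear equation. In $\R^2$, let $X_0=0$, $X_1=\partial_1$ and $X_2=\phi(x_1)\partial_2$. Here $\phi$ is smooth with bounded derivatives of all orders, zero for $x_1\le0$, and positive for $x_1>0$. Let $w_n$ solve
\[
w_n''=n^2\phi^2w_n,\qquad w_n(-1)=1,\qquad w_n(1)=0 .
\]
Then $w_n$ is nonnegative, convex, decreasing, and affine on $[-1,0]$. Hence $|w_n'|\le1$ and $\int n^2\phi^2w_n\le1$. It follows that $w_n\to\max(-x_1,0)$ uniformly. The limit has a corner, so there are increasing integers $n_j$ with $\max_{|x_1|\le1/2}w_{n_j}''\ge4^j$. The function
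\[
u=\sum_j2^{-j}w_{n_j}(x_1)\cos(n_jx_2)
\]
is a continuous viscosity solution of $X_1^2u+X_2^2u=0$ in $\{|x_1|<1\}$. If it were of class $C^2_X$, the Fourier coefficients $2^{-j}w_{n_j}''$ of $X_1^2u$ would be bounded for $|x_1|\le1/2$. They are not.
\end{example}

\section{Convergence of PINN}\label{sec:pinn}

In this section Assumptions~\ref{as:op} and~\ref{as:bd} hold. We modify the fields and the coefficients away from $\overline U$ so that they are periodic and $c^a\ge c_0$ still holds. We also make $\psi$ periodic and negative outside the translates of $\overline U$, and extend $g$ to a periodic $C^{0,\beta_g}$ function.

Replacing $\psi$ by $(1-e^{-B\psi})/B$ subtracts at least $B\Lambda^{-1}|X\psi|^2$ from $L^a\psi$ on $\Gamma$. Take $B$ large. By compactness, there are then $\mu,\delta_0,\eps_0\in(0,1)$ such that
\begin{equation}\label{barrier}
L^a\psi+\eps^2\Delta\psi\le-\mu\quad\text{on }\{|\psi|\le\delta_0\},\qquad\text{for all }a\text{ and }0\le\eps\le\eps_0 .
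\end{equation}
With $\alpha_0,\beta_0$ from Theorem~\ref{thm:vv}, we put
\[
\gamma_*=\min\{\alpha_0\beta_0/50,\ \beta_g/2\}.
\]

The next theorem takes the place of the first hypothesis of \cite{AB}.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:op} and~\ref{as:bd}, there is $\kappa>0$ such that for each $\tau\in(0,1/2]$ some network $h^\tau$ of width at most $\tau^{-\kappa}$ satisfies
\[
\|\F[h^\tau]\|_{C^{0,\gamma_*}(\overline U)}+\|h^\tau-g\|_{C^{0,\gamma_*}(\Gamma)}\le\tau .
\]
Problem \eqref{PDE} has a unique viscosity solution $u^*\in C(\overline U)$, and $h^\tau\to u^*$ uniformly as $\tau\to0$.
\end{theorem}

\begin{proof}
Let $g_t$ be the mollification of $g$ at scale $t\le1$. Then
\[
\|g_t-g\|_{C^{0,\gamma_*}}\le Ct^{\beta_g/2},\qquad\|g_t\|_{C^3}\le Ct^{-3}.
\]
For $\delta\le\delta_0$ and $\eps\le\eps_0$, Theorem~\ref{thm:vv} gives a periodic solution $v$ of the penalized equation
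\[
\F[g_t+v]-\delta^{-4}\psi_-v+\eps^2\Delta v=0,\qquad\psi_-=\max(-\psi,0).
\]
Its free terms are $f^a+(L^a-c^a)g_t$. Their Lipschitz norms are bounded by a number $\mathsf f=Ct^{-3}$, and $|v|\le\mathsf f/c_0$. We use $\alpha=\alpha_0$ and $\beta=\beta_0$ in Theorem~\ref{thm:vv}, so that $M\le C\delta^{-20}\mathsf f$. Note that $\gamma_*\le\nu/2$ and $\gamma_*\le\beta_0/42$.

We first show that $|v|\le C\mathsf f\delta$ on $\Gamma$. Each of the functions $V=\pm v$ satisfies
\begin{equation}\label{pen}
\sup_a(L^a+\eps^2\Delta)V\ge\delta^{-4}\psi_-V-\mathsf f\qquad\text{where }V\ge0 .
\end{equation}
Let $\psi(y)=-\delta$ and $V(y)>0$. We have $\psi_-\ge\delta/2$ on a ball around $y$ whose radius $r$ is a fixed multiple of $\delta$. On this ball, $V-c_0^{-1}\mathsf f\,|x-y|^2/r^2$ has an interior maximum, at which $V\ge V(y)$. Then \eqref{pen} gives $\delta^{-3}V(y)\le C\mathsf f\delta^{-2}$. Thus $V\le C\mathsf f\delta$ on $\{\psi=-\delta\}$.

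For a large fixed $B$, we therefore have $V\le B\mathsf f(\psi+2\delta)$ on the boundary of the strip $\{-\delta\le\psi\le\delta_0\}$. If also $B\mu>1$, then \eqref{barrier} and \eqref{pen} exclude a positive interior maximum of the difference. This proves $|v|\le C\mathsf f\delta$ on $\Gamma$.

Interpolation with $[v]_{\beta_0}\le M$ yields
\[
\|v\|_{C^{0,\gamma_*}(\Gamma)}\le C\mathsf f\,\delta^{1-21\gamma_*/\beta_0}\le C\mathsf f\,\delta^{1/2}.
\]
In $\overline U$, the function $H=g_t+v$ satisfies $\F[H]=-\eps^2\Delta v$. Interpolating between the two bounds of Theorem~\ref{thm:vv} for this term gives
\[
\|\F[H]\|_{C^{0,\gamma_*}(\overline U)}\le CM\eps^{\nu/2}.
\]
Choose $t$, then $\delta$, and then $\eps$ as sufficiently high fixed powers of $\tau$. Then $H$ satisfies the asserted inequality with $\tau/2$, and $\|H\|_{C^{2,\nu}}\le\tau^{-\kappa_1}$ for a fixed $\kappa_1$.

Let $h$ be the network of Lemma~\ref{lem:nn} for a cube containing $\overline U$. On $\overline U$, the function $\F[h]-\F[H]$ is bounded by $CN^{-\nu}\tau^{-\kappa_1}$, and its $C^{0,\nu}$ norm is at most $C\tau^{-\kappa_1}$. So its $C^{0,\gamma_*}$ norm is at most $CN^{-\nu/2}\tau^{-\kappa_1}$. The same bound holds for $h-H$ on $\Gamma$. Taking $N$ of the order of a high power of $1/\tau$ produces $h^\tau$.

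By \eqref{stab}, the $h^\tau$ form a Cauchy family in $C(\overline U)$, and they converge to any solution of \eqref{PDE}. Their limit is a viscosity solution because their residuals tend to zero uniformly.\qed
\end{proof}

The next lemma removes the need for the second hypothesis of \cite{AB}.

\begin{lemma}\label{lem:min}
Let $0<\gamma\le\gamma_*$, and let $h\in C^3(\overline U)$ satisfy
\[
\|\F[h]\|_{C^{0,\gamma}(\overline U)}+\|h\|_{C^{0,\gamma}(\Gamma)}\le K .
\]
Then $\|h\|_{C^{0,\gamma/3}(\overline U)}\le C$. Moreover, $u^*\in C^2_X(U)$, and for each compact $U'\subset U$,
\[
\sup_{U'}\big(|X(h-u^*)|+|\D(h-u^*)|\big)\le C_{U'}\|h-u^*\|_{C^0(\overline U)}^{\gamma/3}.
\]
The constants depend on $h$ only through $K$.
\end{lemma}

\begin{proof}
By \eqref{stab}, $|h|\le C$. Fix $y\in\Gamma$. Each of the functions $V=\pm(h-h(y))$ satisfies $\sup_aL^aV\ge-C$. For $t\le1$ and a large fixed $B$, we claim that
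\[
V(x)\le Kt^\gamma+t^{-2}\big(K|x-y|^2+B\psi(x)\big)\qquad\text{in }\overline U .
\]
This holds on $\Gamma$ and where $\psi\ge\delta_0$. In between, \eqref{barrier} excludes a positive maximum of the difference. Taking $t=|x-y|^{1/3}$ when $|x-y|\le1$, we get $|h(x)-h(y)|\le C|x-y|^{\gamma/3}$ for all $x\in\overline U$ and $y\in\Gamma$.

Hence, for large $B$, a positive maximum of $h(x)-h(y)-B|x-y|^{\gamma/3}$ must be attained in $U\times U$. There \eqref{double} applies, with $\eps=0$ and with $f^a-\F[h]$ in place of $f^a$. This bounds $B$ and proves the first assertion.

Take cutoffs $\chi,\chi_1\in C_c^\infty(U)$ with $\chi=1$ near $U'$ and $\chi_1=1$ near the support of $\chi$. Then $\chi^2\F[\chi_1h]=\chi^2\F[h]$ in $\R^d$. Use \eqref{cut}, apply Theorem~\ref{thm:EK} with $\alpha=\gamma$ and $\beta=\gamma/3$, and absorb the lower order terms by \eqref{I2}. We obtain $|\chi_1h|_{2+\gamma}\le C_{U'}$ for the fields $X_j'$.

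The same bound holds for the networks $h^\tau$, uniformly in $\tau$. Optimizing $\theta$ in \eqref{I1}, we get
\[
\|X_I'(\chi_1h-\chi_1h^\tau)\|_\infty\le C_{U'}\|h-h^\tau\|_{C^0(\overline U)}^{\gamma/3}\qquad(1\le|I|\le2).
\]
Applied to two of the networks $h^\tau$, this shows that their derivatives converge uniformly on $U'$. So $u^*\in C^2_X(U)$, and letting $\tau\to0$ finishes the proof.\qed
\end{proof}

We take the sample sizes and the weights of the orders used in \cite{Shin,AB}.

\begin{assumption}\label{as:data}
Let $d\ge2$. The points $x_r^i$ are iid in $U$, and the points $x_b^i$ are iid on $\Gamma$. Their densities with respect to volume and surface measure are bounded below by a positive constant. Up to fixed multiplicative constants,
\[
m_b\asymp m^{(d-1)/d},\qquad\lambda^R_{r,m}\asymp\lambda^R_{b,m}\asymp m^{-1/2-\gamma/d}.
\]
\end{assumption}

We can now state our main convergence result.

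\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:op}, \ref{as:bd} and~\ref{as:data} hold, with $0<\gamma\le\gamma_*$ in the loss \eqref{loss}. For $m\ge16$, let $\mathcal H_m\subset C^3(\overline U)$ be any class of networks that contains $\mathcal N_n$ for some $n\ge m^\kappa$. With probability at least $1-Ce^{-cm^{1/4}}$, every $h_m\in\mathcal H_m$ with
\[
\Loss_m(h_m)\le\inf_{\mathcal H_m}\Loss_m+m^{-1/2-\gamma/d}
\]
satisfies
\[
\|h_m-u^*\|_{C^0(\overline U)}\le Cm^{-\gamma/(2d)},\qquad\|h_m\|_{C^{0,\gamma/3}(\overline U)}\le C,
\]
and, for each compact $U'\subset U$,
\[
\sup_{U'}\big(|X(h_m-u^*)|+|\D(h_m-u^*)|\big)\le C_{U'}\,m^{-\gamma^2/(6d)} .
\]
The positive constants $c,C,C_{U'}$ do not depend on $m$ or $\mathcal H_m$. With probability one, these bounds hold for all large $m$. In particular, $h_m\to u^*$ in $C^0(\overline U)$.
\end{theorem}

\begin{proof}
Put $r=m^{-1/(2d)}$, so that both regularization weights are comparable to $r^{d+2\gamma}$. Take $\tau=r^{(d+2\gamma)/2}$ in Theorem~\ref{thm:cons}. Then $m^{-1}\le\tau\le1/2$, so $h^\tau\in\mathcal H_m$. For every sample, $\Loss_m(h^\tau)\le Cr^{d+2\gamma}$. The same bound therefore holds for $h_m$. Consequently,
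\begin{equation}\label{hb}
\big[\F[h_m]\big]_{\gamma;U}+[h_m-g]_{\gamma;\Gamma}\le C,
\end{equation}
and both empirical mean squares in \eqref{loss} are at most $Cr^{d+2\gamma}$.

Cover $\overline U$ by $O(r^{-d})$ balls of radius $r$ centered in $\overline U$. Cover $\Gamma$ by $O(r^{1-d})$ such balls centered on $\Gamma$. Their sampling probabilities are at least $cr^d$ and $cr^{d-1}$, respectively. Now
\[
mr^d=m^{1/2},\qquad m_br^{d-1}\ge cm^{1/4}.
\]
By Chernoff's inequality, with probability at least $1-Ce^{-cm^{1/4}}$, every ball contains at least half of its expected number of sample points.

On this event, each ball of the first cover contains a sample point where $|\F[h_m]|\le Cr^\gamma$. Each ball of the second cover contains a sample point where $|h_m-g|\le Cr^\gamma$. By \eqref{hb},
\[
\|\F[h_m]\|_{C^0(\overline U)}+\|h_m-g\|_{C^0(\Gamma)}\le Cr^\gamma .
\]
The first estimate follows from \eqref{stab}, and the other two follow from Lemma~\ref{lem:min}. The failure probabilities are summable, so the Borel--Cantelli lemma gives the almost sure statement.\qed
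\end{proof}

\begin{remark}
As in \cite{Shin,AB}, the theorem concerns global near-minimizers and does not analyze an optimization algorithm. The exponent $\alpha_*$ comes from a compactness argument, so $\gamma_*$ and $\kappa$ are not explicit.
\end{remark}

\end{document}
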